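# TwIST with Non-Isotropic Total Variation: Worst-Case Acceleration for Signals but Not for Large Images

Claude

*Autonomous unpublished manuscript*

**Abstract**— The two-step iterative shrinkage/thresholding (TwIST) algorithm aims to improve the convergence factor $1-\Theta(\kappa)$ of one-step (IST) algorithms to $1-\Theta(\sqrt\kappa)$, where $\kappa$ is the inverse condition number. We determine how much of this gain can be guaranteed under non-isotropic total variation (TV) regularization. We assume exact denoising and constant parameters, and take the worst case over operators, data, and starting points. For signals with $m\ge2$ samples, the best factor is $1-\Theta(\kappa^{3/4})$, up to a factor $\log m$ in its distance from one. For square images whose side exceeds a fixed polynomial in $1/\kappa$, it is $1-\Theta(\kappa)$, so no tuning improves on IST by more than a constant. The acceleration result rests on a new property of one-dimensional TV denoising: each output sample is a difference of convex functions whose slopes are at most $O(\log^2m)$ times a maximal function. We also show that, with the $9\times9$ uniform blur and the parameters recommended for severely ill-conditioned problems, TwIST fails to converge on open sets of observations and starting points, for all large image sizes at which that blur is invertible.

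**Key Words:** Inverse problems, total variation, two-step methods, lower bounds, differences of convex functions.

## I. INTRODUCTION

### A. Problem Formulation

A standard way to restore $x\in\mathbb R^m$ from a noisy observation $y$ of $Kx$ is to minimize

$$f(x)=\tfrac12\|y-Kx\|^2+\lambda\Phi(x),\qquad \Phi(x)=\sum_{\{i,j\}\in\mathcal E}|x_i-x_j|,\tag{1}$$

where $\lambda>0$ and $\mathcal E$ is the edge set of a graph on the samples. A path gives the total variation (TV) of a signal. The $n\times n$ grid, with free boundary, gives the non-isotropic TV of an image [1], [2].

Let $\Psi(u)=\arg\min_x\{\frac12\|x-u\|^2+\lambda\Phi(x)\}$ be the denoising function, and put

$$U=I-K^TK,\qquad \Gamma(x)=\Psi(Ux+K^Ty).$$

The basic IST algorithm iterates $\Gamma$. The TwIST algorithm of Bioucas-Dias and Figueiredo [1] is

$$x_1=\Gamma(x_0),\qquad x_{t+1}=(1-\alpha)x_{t-1}+(\alpha-\beta)x_t+\beta\,\Gamma(x_t).\tag{2}$$

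Suppose that $\kappa I\preceq K^TK\preceq I$. Theorem 4 of [1] tunes $(\alpha,\beta)$ so that each matrix in the error recursion has spectral radius $(1-\sqrt\kappa)/(1+\sqrt\kappa)$. These matrices vary with $t$, however, and convergence is established there only for $\alpha\le1$, which excludes that tuning. We ask what rate can be guaranteed for (1) by any choice of $(\alpha,\beta)$.

### B. Previous Results

A change of variables turns (2) into Polyak's heavy-ball method [3] on a smooth strongly convex function. That method can cycle [4], and Goujaud, Taylor, and Dieuleveut [5] showed that no constant tuning accelerates it on the whole function class. Fotopoulos *et al.* [6] extended this to functions of one variable, using cycles related to those of Seiler and Carrasco [7]. Hernanz [8] identified the best factor on the whole class as $1-(8+o(1))\kappa$. The tunings that converge uniformly are characterized in [9].

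Those lower bounds use freely designed functions, so they do not apply to a prescribed regularizer. In the other direction, a recent preprint [10] halves the objective gap in $O(\kappa^{-3/4})$ heavy-ball iterations, given fixed bounds on the initial gap and on the Lipschitz constant of the Hessian. The functions arising from (1) have discontinuous Hessians. For TV, these results leave the best distance of the factor from one anywhere between the orders $\kappa$ and $\sqrt\kappa$.

The question concerns the recursion (2) specifically. Methods that extrapolate before denoising attain the order $\sqrt\kappa$ for every convex regularizer [11].

### C. Contributions

We show that the exponent of $\kappa$ is $3/4$ for signals, up to a factor logarithmic in their length, and $1$ for images of polynomially large size. The negative results respect the initialization in (2). We also prove non-convergence for fixed blurs.

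The main new tool is Proposition 1, which limits how much the output of one-dimensional TV denoising can bend as its input moves. It replaces smoothness of the Hessian in an energy argument. Proposition 2 shows that a grid, in contrast, can imitate any scalar shrinkage function.

Several ingredients are borrowed: the level-set description of TV denoising (see [12]), the mixing lemma of Veselý and Zajíček [13], and the sampled sinusoids of [6], [7]. Modified energies of Verlet type are classical and are also used in [10]. Our obstruction for signals is an explicit member of the family of recursions studied by Lagarias and Rains [14].

### D. Summary of the Paper

Section II states the two properties of TV denoising. Section III gives the results on TwIST, and Section IV discusses their scope. The proofs are in the appendices. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and

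$$\delta=2-\alpha .$$

## II. TOTAL VARIATION DENOISING

### A. Basic Properties

On any graph, $\Psi$ is nonexpansive and piecewise affine, and it is the gradient of a convex function $\psi$. We have $x=\Psi(u)$ if and only if there is a flow $p_{ij}=-p_{ji}$ on the edges with

$$u_i-x_i=\sum_jp_{ij},\qquad |p_{ij}|\le\lambda,\qquad p_{ij}=\lambda\ \text{ if }x_i>x_j.\tag{3}$$

In particular, $\Psi(u)-u$ is bounded. For a set $Z$ of samples, we write $u(Z)=\sum_{i\in Z}u_i$.

The function $\Psi$ preserves order. Indeed, let $u\le u'$ and $Z=\{i:x_i>x_i'\}$. Every edge leaving $Z$ has $p_{ij}\ge p'_{ij}$, so $(x-x')(Z)\le(u-u')(Z)\le0$. Hence $Z$ is empty.

### B. Signals

Extend $d\in\mathbb R^m$ by zeros and define

$$M_i(d)=\max_{r=0,1,2,\dots}\ \frac1{2r+1}\sum_{|j-i|\le r}|d_j|.$$

The Hardy–Littlewood inequality [15] states that $\sum_iM_i(d)^2\le C\|d\|^2$.

**Proposition 1:** Consider the path with $m\ge2$ samples and any $\lambda>0$. For each $i$ there is a convex piecewise affine function $H_i$ such that $H_i+\Psi_i$ and $H_i-\Psi_i$ are convex and

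$$|H_i(u+d)-H_i(u)|\le C\log^2m\;M_i(d)\qquad\text{for all }u,d.\tag{4}$$

### C. Images

Let $A$ be row $\lceil n/2\rceil$ of the $n\times n$ grid, and let $\mathbf a=\mathbf 1_A/\sqrt n$.

**Proposition 2:** For every sufficiently large $n$, there are disjoint pixel sets, called *large regions*, with the following properties. They avoid $A$, and each has at least $cn^{7/4}$ pixels and at most $Cn$ boundary pixels. Let $\Pi$ be the orthogonal projector onto the span of their indicators. For every nondecreasing 1-Lipschitz function $S:\mathbb R\to\mathbb R$ and every $R>0$, there are $\lambda>0$ and images $u,v$ such that

$$\big\|\Psi(u+h)-v-S(\langle\mathbf a,h\rangle)\,\mathbf a\big\|\le CRn^{-1/4}+\|\Pi h\|\qquad\text{if }\|h\|\le R.\tag{5}$$

The contrast is geometric. A constant piece of a signal has at most two neighbors. A row of an image can be linked to many large regions, and it sticks to each of them in turn as its gray level rises.

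## III. WORST-CASE CONVERGENCE OF TWIST

### A. Definition

Fix a graph and $\kappa\in(0,1)$, and let $\hat x$ denote the minimizer of (1). Define

$$E_t=\sup\frac{\|x_t-\hat x\|}{\|x_0-\hat x\|},\qquad \rho(\alpha,\beta)=\limsup_{t\to\infty}E_t^{1/t},\qquad \rho^*=\inf_{\alpha,\beta\in\mathbb R}\rho(\alpha,\beta).$$

The supremum is over all $K$ with $\kappa I\preceq K^TK\preceq I$, all $y$, all $\lambda>0$, and all $x_0\ne\hat x$. The parameters may depend on both $\kappa$ and the graph.

### B. The Best Convergence Factor

**Theorem 1:** Let $0<\kappa<1$.

(i) For the path with $m\ge2$ samples,

$$\frac{c\,\kappa^{3/4}}{\log m}\le1-\rho^*\le C\kappa^{3/4}.$$

For the left inequality, it suffices to take $V=C\log^2m$ and

$$\beta=\frac{\sqrt\kappa}{100V},\qquad \delta=\sqrt{\beta\kappa},\tag{6}$$

which gives $E_t\le C\delta^{-3}(1-\delta/32)^t$ for all $t$.

(ii) For the $n\times n$ grid with $n\ge C\kappa^{-20}$,

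$$\kappa\le1-\rho^*\le32\kappa .$$

(iii) For every graph with $m$ vertices, $1-\rho^*\ge c\,\kappa^{3/4}m^{-3/2}$.

Thus, for a signal whose length is polynomial in $1/\kappa$, TwIST improves the worst-case rate of IST by a factor $\kappa^{-1/4}$, up to a logarithm. On the images in (ii), the improvement is bounded. By (iii), some polynomial size requirement is necessary in (ii), whose conclusion fails when $n\le c\kappa^{-1/12}$.

### C. A Fixed Blur

The obstruction for images also occurs with ordinary blurs.

**Theorem 2:** Fix a finitely supported nonnegative kernel of sum one, whose row sums $k_i$ satisfy $\sum_ik_i^2\le1/4$. Let

$$0<\alpha<2,\qquad 16(2-\alpha)\le\beta<2\alpha.\tag{7}$$

Let $n$ be sufficiently large, depending on the kernel and on $(\alpha,\beta)$, and suppose that periodic convolution $K$ with this kernel is invertible on $n\times n$ images. Then, for every $\lambda>0$, there is a nonempty open set of pairs $(y,x_0)$ for which (2) does not converge.

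The $9\times9$ uniform blur has $\sum k_i^2=1/9$ and is invertible when $3\nmid n$. The tuning of [1], for a nominal inverse condition number $\xi$, is

$$\beta=\frac4{(1+\sqrt\xi)^2},\qquad \delta=\sqrt\xi\,\beta.$$

It satisfies (7) whenever $\xi\le1/256$. This includes the value $\xi=10^{-3}$ recommended in [1] for severely ill-conditioned problems.

## IV. CONCLUDING REMARKS

With non-isotropic TV, Theorem 4 of [1] can be strengthened to a global accelerated rate for signals of moderate length, but the exponent cannot be better than $3/4$. For sufficiently large images, only the constant in the worst-case IST rate can be improved.

These results do not conflict with the speed-ups observed in [1]. Our observations are specially constructed, and we have not optimized the constants or the image sizes. We have not treated isotropic TV or the monotonic variant MTwIST. We do not know whether the logarithm in Theorem 1 (i) is necessary.

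## APPENDIX A: PROOF OF PROPOSITION 1

We show that $\Psi_i(u)$ always equals one of $O(\log m)$ averages of order statistics, each of which is a difference of convex functions.

### A.1. Preliminary Results

**Lemma 1:** On any graph, the sum $\sigma_k(u)$ of the $k$ largest entries of $\Psi(u)$ is convex in $u$ and 1-Lipschitz for the $\ell^1$ norm.

*Proof:* Let $x=\Psi(u)$, and let $|\partial Z|$ count the edges leaving $Z$. By (3), $u(Z)-\lambda|\partial Z|\le x(Z)$, with equality for $Z=\{i:x_i>\theta\}$. Therefore

$$\sum_i(x_i-\theta)^+=\max_Z\{u(Z)-\lambda|\partial Z|-\theta|Z|\}.$$

The right side is jointly convex in $(u,\theta)$ and 1-Lipschitz in $u$ for the $\ell^1$ norm. Both claims follow from $\sigma_k(u)=\min_\theta\{k\theta+\sum_i(x_i-\theta)^+\}$. ∎

For an interval $Q$ of the path, let $\Psi^Q$ denote denoising on $Q$ alone. The coordinate vectors are denoted $\mathbf e_j$.

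**Lemma 2:** Let $B=[a,b]$ be a maximal interval on which $x=\Psi(u)$ is constant, and let $Q=[a',b']\supseteq B$. There are $\epsilon,\epsilon'\in\{-1,0,1\}$ such that

$$\Psi^Q\big(u|_Q+\lambda\epsilon\,\mathbf e_{a'}+\lambda\epsilon'\mathbf e_{b'}\big)\tag{8}$$

agrees with $x$ on $B$.

*Proof:* Set $\epsilon=0$ if $a=1$, and $\epsilon=\operatorname{sign}(x_{a-1}-x_a)$ otherwise. If $a'=a$, the added term accounts exactly for the flow entering $B$ from the left.

Otherwise, let $Q'=[a',a-1]$ and suppose, by symmetry, that $\epsilon=1$. Restricting (3) gives

$$x|_{Q'}=\Psi^{Q'}(u|_{Q'}+p\,\mathbf e_{a'}-\lambda\mathbf e_{a-1})$$

for some $p\le\lambda$. Replace $p$ by $\lambda$. By order preservation, the new solution on $Q'$ still exceeds $x_a$ at $a-1$. It is therefore compatible with the original flow $p_{a-1,a}=\lambda$.

Treat the right side in the same way. The two new pieces, together with $x|_B$ and the original flows on the edges meeting $B$, satisfy the optimality conditions for (8). ∎

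The next lemma is a piecewise affine case of the mixing lemma of [13].

**Lemma 3:** Let $a_j,b_j$, for $1\le j\le J$, be convex and piecewise affine, and let $\theta_j=a_j-b_j$. Suppose that $F$ is continuous and piecewise affine, with $F(u)\in\{\theta_1(u),\dots,\theta_J(u)\}$ for every $u$. Then $H\pm F$ are convex, where

$$H=\sum_{j\le k}2\max(a_j+b_k,\ a_k+b_j).$$

*Proof:* Restrict the functions to a line, and write $[\varphi']$ for the slope jump of $\varphi$ at a given point. For some $j,k$, we have $F=\theta_j$ just to the left of the point and $F=\theta_k$ just to the right. The function $w=\theta_k-\theta_j$ vanishes at the point, so $[|w|']=|w'_+|+|w'_-|$. Consequently,

$$|[F']|\le|w'_+|+|[\theta_j']|\le[|w|']+[(a_j+b_j)'].$$

The term of $H$ indexed by $\{j,k\}$ equals $|w|+a_j+b_j+a_k+b_k$, and all other terms are convex. Hence $|[F']|\le[H']$. ∎

### A.2. Completion of the Proof

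Fix $i$. For $0\le j\le\log_2m$, let $Q_j$ consist of the samples at distance less than $2^{j+1}$ from $i$, and let $\ell_j=\lceil2^{j-1}\rceil$. For each of the nine pairs $(\epsilon,\epsilon')$, sort the entries of (8) with $Q=Q_j$. Divide the ranks into consecutive bins of length $\ell_j$. There are at most eight complete bins.

The mean of a complete bin is $\sigma_{(k+1)\ell_j}/\ell_j-\sigma_{k\ell_j}/\ell_j$, where the sums refer to (8). By Lemma 1, both terms are convex in $u$. When $u$ changes by $d$, each changes by at most

$$\ell_j^{-1}\sum_{l\in Q_j}|d_l|\le8M_i(d).$$

Altogether, this defines $J\le72(1+\log_2m)$ functions of $u$.

Given $u$, let $B$ be the maximal constant interval of $\Psi(u)$ containing $i$. Choose $j$ with $2^j\le|B|<2^{j+1}$, so that $B\subseteq Q_j$. By Lemma 2, one of the nine local solutions has at least $2^j\ge2\ell_j-1$ entries equal to $\Psi_i(u)$. Their ranks contain a complete bin, whose mean is $\Psi_i(u)$.

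Lemma 3 now gives $H_i$, with increments at most $32J^2M_i(d)$. ∎

## APPENDIX B: PROOF OF PROPOSITION 2

By scaling, and by absorbing $S(0)\mathbf a$ into $v$, assume that $R=1$ and $S(0)=0$.

### B.1. The Layout

Let $J=\lfloor n^{1/4}\rfloor$, and divide the columns into $2J+1$ consecutive bands of nearly equal width. For $1\le j\le J$, define two pieces of band $2j$:

- The *anchor* $Y_j$ consists of its pixels at least two rows below $A$.
- The *link* $o_j$ is its leftmost pixel in the row just below $A$.

Let $\Omega$ be the set of pixels outside $A$, the anchors, and the links. The large regions are the anchors and the connected components of $\Omega$. Each such component is either the part of the image above $A$, or the lower part of an odd band with at most one row segment attached. The stated area and boundary bounds follow.

Let $\mathcal C$ be the cone of images that are constant on $A$ and on each large region, and whose value at each $o_j$ is at least their values on $A$ and on $Y_j$.

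Orient the edges leaving $\Omega$ outwards. Orient the edges from each link to $A$ and to its anchor away from the link. Define $q$ by $\langle q,x\rangle=\sum(x_i-x_l)$, with the sum over these oriented edges $(i,l)$. We claim that

$$\Psi(\lambda\mathbf 1_\Omega+\lambda q+h)-\lambda\mathbf 1_\Omega\longrightarrow P_{\mathcal C}(h)\qquad(\lambda\to\infty),\tag{9}$$

uniformly on bounded sets, where $P_{\mathcal C}$ is the projection onto $\mathcal C$.

The left side minimizes $\frac12\|d-h\|^2+\lambda G(\lambda\mathbf 1_\Omega+d)$, where $G=\Phi-\langle q,\cdot\rangle\ge0$. It is nonexpansive in $h$ and vanishes at $h=0$, so its norm is at most $\|h\|$. For $\|d\|<\lambda/2$, the function $G(\lambda\mathbf 1_\Omega+d)$ is independent of $\lambda$ and vanishes exactly on $\mathcal C$. Comparison with $d=P_{\mathcal C}(h)$ gives pointwise convergence. Nonexpansiveness makes the convergence locally uniform.

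### B.2. A Staircase

For $0\le j\le J$, let $\tau_j=-1+2j/J$ and $s_j=S(\tau_j)$. Put $w_0=s_0-\tau_0$ and

$$w_j=(\tau_j-s_j)-(\tau_{j-1}-s_{j-1})\in[0,2/J],\qquad j\ge1.$$

Let $\tilde S(\tau)$ minimize $\frac12(s-\tau)^2-w_0s+\sum_{j\ge1}w_j\max(s,s_j)$. Thus $s=\tilde S(\tau)$ is characterized by

$$\tau+w_0-s=\sum_{j\ge1}w_j\vartheta_j,\tag{10}$$

where $\vartheta_j\in[0,1]$ equals $0$ if $s<s_j$ and $1$ if $s>s_j$. It follows that $\tilde S(\tau_j)=s_j$. By monotonicity, $|\tilde S|\le1$ and $|\tilde S-S|\le2/J$ on $[-1,1]$.

### B.3. The Estimate

Let $\|h\|\le1$, $\tau=\langle\mathbf a,h\rangle$, and $s=\tilde S(\tau)$. Define two images, of which $h^0$ does not depend on $h$:

| | on $A$ | at $o_j$ | on $Y_j$ | on $\Omega$ |
|---|---|---|---|---|
| $h^0$ | $w_0/\sqrt n$ | $-w_j\sqrt n-2$ | $s_j/\sqrt n$ | $0$ |
| $d^*$ | $s/\sqrt n$ | $\max(s,s_j)/\sqrt n$ | $s_j/\sqrt n$ | $0$ |

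Then $d^*\in\mathcal C$. The residual $b=h^0+h-d^*$ equals $-\mu_j$ at $o_j$, where $\mu_j=w_j\sqrt n+\epsilon_j$ and $0\le\epsilon_j\le4$. By (10), $b(A)=\sqrt n\sum_jw_j\vartheta_j$. Set

$$\nu=b-\Pi h+\sum_j(1-\vartheta_j)\mu_j\frac{\mathbf 1_{Y_j}}{|Y_j|}+\Big(\sum_j\vartheta_j\epsilon_j\Big)\frac{\mathbf 1_A}{n}.$$

For $d\in\mathcal C$, write $d_A$ and $d_{Y_j}$ for its constant values on those sets. Then

$$\langle\nu,d\rangle=\sum_j\mu_j\big[\vartheta_j(d_A-d_{o_j})+(1-\vartheta_j)(d_{Y_j}-d_{o_j})\big]\le0,$$

with equality at $d^*$. Hence $P_{\mathcal C}(d^*+\nu)=d^*$, and

$$\|P_{\mathcal C}(h^0+h)-d^*\|\le\|b-\nu\|\le\|\Pi h\|+C(2\sqrt n+4J)\frac{\sqrt J}{n}+\frac{4J}{\sqrt n}.$$

Take $u=\lambda\mathbf 1_\Omega+\lambda q+h^0$ and $v=\lambda\mathbf 1_\Omega+\sum_js_j\mathbf 1_{Y_j}/\sqrt n$. The image $\lambda\mathbf 1_\Omega+d^*$ is within $2/J+\sqrt{J/n}$ of $v+S(\tau)\mathbf a$. Choosing $\lambda$ large in (9) proves (5). ∎

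## APPENDIX C: PROOF OF THEOREM 1

### C.1. Linear Recursions

Let $\chi_\xi(\zeta)=\zeta^2-(\alpha-\beta\xi)\zeta+1-\delta$.

**Lemma 4:** For $\xi\in[\kappa,1]$, both roots of $\chi_\xi$ have modulus at most $\rho=\rho(\alpha,\beta)$. If $\rho<1$, then $0<\alpha<2$, $0<\beta<2\alpha$, and

$$1-\rho\le\min\{\delta,\ 2\beta\kappa/\delta\}.\tag{11}$$

*Proof:* Take $K=\sqrt\xi I$, $y=0$, and $x_0=\mathbf 1$. Since $\Psi$ fixes constants, $x_t$ follows the recursion with characteristic polynomial $\chi_\xi$, and $x_1=(1-\xi)x_0$. Both roots contribute unless

$$\chi_\xi(1-\xi)=\xi\big(\alpha+\beta-2+(1-\beta)\xi\big)=0.$$

This excludes at most one $\xi$, which is covered by continuity, unless $\alpha=\beta=1$. In that case the missing root is zero.

Now let $\rho<1$. The parameter ranges follow from $|\chi_1(0)|<1$ and $\chi_1(\pm1)>0$. The roots of $\chi_\kappa$ satisfy $1-\delta=\zeta_1\zeta_2\le\rho$. They also satisfy $\delta\le|1-\zeta_1|+|1-\zeta_2|$, so

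$$\beta\kappa=|1-\zeta_1||1-\zeta_2|\ge(1-\rho)\delta/2.\qquad∎$$

We will also use the forced recursion

$$\Delta_{t+1}=(\alpha-\beta)\Delta_t-(1-\delta)\Delta_{t-1}+\beta\epsilon_t.\tag{12}$$

If the largest root modulus of $\chi_1$ is $1-\gamma<1$, its impulse response at lag $k$ is bounded by $k(1-\gamma)^{k-1}$. Therefore

$$\|\Delta_t\|\le4\gamma^{-2}\Big(\max\{\|\Delta_0\|,\|\Delta_1\|\}+\max_{s<t}\|\epsilon_s\|\Big).\tag{13}$$

### C.2. Convergence in Parts (i) and (iii)

*Step 1: The trapezoidal error.* For a piecewise affine function on $[0,1]$, the error of the trapezoidal rule is at most $1/8$ of the sum of its absolute slope jumps. Using Proposition 1 and one-sided directional derivatives, define

$$W(u,d)=-\tfrac18\sum_i|d_i|\,H_i'(u;d).$$

Applying the trapezoidal bound to each function $s\mapsto\Psi_i(u+sd)$ gives

$$\big|\psi(u+d)-\psi(u)-\tfrac12\langle\Psi(u)+\Psi(u+d),d\rangle\big|\le W(u,d)-W(u+d,d).\tag{14}$$

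By (4), $|H_i'(u;d)-H_i'(u;d')|\le C\log^2m\,M_i(d-d')$. The Cauchy–Schwarz and Hardy–Littlewood inequalities then give

$$W(u,0)=0,\qquad |W(u,d)-W(u,d')|\le V\|d-d'\|\,(\|d\|+\|d'\|),\tag{15}$$

with $V=C\log^2m\ge1$.

On an arbitrary graph, $\Psi_i$ always equals one of the $m$ functions $\sigma_k-\sigma_{k-1}$. Lemmas 1 and 3 provide $H_i$ with increments at most $4m^2\|d\|_1$, so (14) and (15) hold with $V=m^3$. For both parts, it remains to prove the bound on $E_t$ under (6), (14), and (15).

*Step 2: Change of variables.* We use the metric of [1, Appendix C]. Put $\hat u=U\hat x+K^Ty$ and $z_t=U^{1/2}(x_t-\hat x)$. Define $F$ by $F(0)=0$ and

$$\nabla F(z)=z-U^{1/2}\big(\Psi(\hat u+U^{1/2}z)-\hat x\big).$$

Since $0\preceq U\preceq(1-\kappa)I$, this function is $\kappa$-strongly convex and 1-smooth, with minimizer $0$. Writing $g_t=\nabla F(z_t)$ and $v_t=z_{t+1}-z_t$, we have

$$v_0=-g_0,\qquad v_t=(1-\delta)v_{t-1}-\beta g_t.$$

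The trapezoidal rule is exact for affine gradients. Hence (14) and (15) also hold for $F$ and $\nabla F$, with $\tilde W(z,v)=W(\hat u+U^{1/2}z,U^{1/2}v)$.

*Step 3: The energy.* For $t\ge1$, let $q_t=\delta z_t+(1-\delta)v_{t-1}$, so that $q_{t+1}=q_t-\beta g_t=\delta z_t+v_t$. Define

$$L_t=F(z_t)-\tfrac12\langle g_t,v_{t-1}\rangle+\tilde W(z_t,v_{t-1})+\frac{\|v_{t-1}\|^2+\|q_t\|^2}{4\beta}.$$

Abbreviate $z=z_t$, $g=g_t$, $v=v_{t-1}$, and $v^+=v_t$. By (14) and (15), the sum of the first three terms increases by at most

$$\tfrac12\langle g,v^++v\rangle+e,\qquad\text{where } e=V\|v^+-v\|(\|v^+\|+\|v\|).$$

For the last term, use

$$\|v^+\|^2-(1-\delta)^2\|v\|^2=-\beta\langle g,v^++(1-\delta)v\rangle,$$

$$\|q_{t+1}\|^2-\|q_t\|^2=-\beta\langle g,2\delta z+v^++(1-\delta)v\rangle.$$

Together, these yield

$$L_{t+1}-L_t\le-\frac{\delta(2-\delta)}{4\beta}\|v\|^2-\frac\delta2\langle g,z\rangle+\frac\delta2\langle g,v\rangle+e.$$

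Let $D_t=\langle g,z\rangle+\|v\|^2/\beta$. Each of $\|g\|^2$, $F(z)$, and $\kappa\|z\|^2$ is at most $\langle g,z\rangle$. By (6), $\delta\le\sqrt\beta\le1/10$ and $V\beta^{3/2}=\delta/100$. Thus

$$\|v^+-v\|\le2\beta\sqrt{D_t},\qquad \|v^+\|+\|v\|\le3\sqrt{\beta D_t},$$

and

$$L_{t+1}-L_t\le(-0.25+0.05+0.06)\,\delta D_t\le-\delta D_t/8.$$

Moreover,

$$\|q_t\|^2\le2\beta D_t,\qquad |\tilde W(z,v)|\le\frac{\|v\|^2}{100\beta},\qquad |\langle g,v\rangle|\le\frac{D_t}{10},$$

so $L_t\le2D_t$. Using instead $\frac12|\langle g,v\rangle|\le\frac12F(z)+\frac14\|v\|^2$ gives $L_t\ge F(z)/2\ge\kappa\|z\|^2/4$.

We conclude that $L_{t+1}\le(1-\delta/16)L_t$. Since $\|z_1\|$ and $\|v_0\|$ are at most $\|z_0\|$, we have $L_1\le4\|z_0\|^2/\beta$. Hence

$$\|z_t\|\le4\delta^{-1}(1-\delta/32)^{t-1}\|x_0-\hat x\|.$$

*Step 4: The original iterates.* The error $x_t-\hat x$ satisfies (12) with $\epsilon_t=\Gamma(x_t)-\hat x$, and $\|\epsilon_t\|\le\|z_t\|$. Since $\delta^2\le\beta\le1$, both roots of $\chi_1$ have modulus $\sqrt{1-\delta}\le1-\delta/2$. Summing the impulse response against the preceding bound gives $E_t\le C\delta^{-3}(1-\delta/32)^t$. Here $\delta=\kappa^{3/4}/(10\sqrt V)$, as required. ∎

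### C.3. The Obstruction in Part (i)

We may assume $\kappa\le1/200$ and the parameter ranges of Lemma 4. We prove that

$$\delta\le10^{-5}\beta^{3/2}\quad\Longrightarrow\quad\rho(\alpha,\beta)>1.\tag{16}$$

This suffices. If $\rho<1$, then (16) gives $\beta\le C\delta^{2/3}$, and (11) gives

$$1-\rho\le\min\{\delta,\ C\kappa\delta^{-1/3}\}\le C\kappa^{3/4}.$$

*Step 1: A single kink.* Choose $\hat x_1=\hat x_2<\hat x_3<\dots<\hat x_m$ and $\hat u=\hat x+\lambda(\mathbf e_m-\mathbf e_1)$. Put $\mathbf e_\pm=(\mathbf e_1\pm\mathbf e_2)/\sqrt2$. Since $\Phi(x)=x_m-x_1+2\sum_i(x_i-x_{i+1})^+$, all sufficiently small $h$ satisfy

$$\Psi(\hat u+h)=\hat x+h-\langle h,\mathbf e_-\rangle^+\mathbf e_-.$$

Given $\kappa\le\xi_-<\xi_+\le1$, set

$$\mathbf b=\sqrt{\xi_+-\xi_-}\,\mathbf e_-+\sqrt{1-\xi_+}\,\mathbf e_+,\qquad K=(I-\mathbf b\mathbf b^T)^{1/2}.$$

This $K$ is admissible. Choose $y$ with $K^Ty=\hat u-U\hat x$, so that $\hat x$ is the minimizer. Near $\hat x$, the numbers $z_t=\langle\mathbf b,x_t-\hat x\rangle$ satisfy

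$$z_1=(1-\xi_\pm)z_0,\qquad z_{t+1}=(\alpha-\beta\xi_\pm)z_t-(1-\delta)z_{t-1},\tag{17}$$

where the subscript is the sign of the number that $\xi_\pm$ multiplies. This recursion is positively homogeneous. For each horizon $t$, taking $x_0-\hat x$ to be a sufficiently small multiple of $\mathbf b$ shows that $E_t\ge|z_t|/|z_0|$ for every nonzero solution of (17).

*Step 2: Choice of slopes.* Let $\eta=\sqrt{1-\delta}$ and $w_t=\eta^{-t}z_t$. For odd $k\ge3$, put

$$\xi(k)=\frac{(1-\eta)^2+4\eta\sin^2(\pi/k)}{\beta}.$$

On a half-line where $\xi_\pm=\xi(k)$, the recursion becomes $w_{t+1}+w_{t-1}=2\cos(2\pi/k)\,w_t$.

Let $q$ be the least odd integer with $q\ge7/\sqrt\beta$. As $\beta<4$, we have $q\le11/\sqrt\beta$. The hypothesis in (16) then gives

$$1/200<\xi(5q)<\xi(3q)<\xi(q)<1.$$

*Step 3: Sign changes.* Suppose that $(w_{t-1},w_t)=(-a,b)$, with $a,b\ge0$, and that the positive half-line uses $k=2l+1$. Put $\theta=2\pi/k$ and $s=2\cos(\pi/k)$. Up to and including the first negative term,

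$$w_{t+j}=\frac{b\sin((j+1)\theta)+a\sin(j\theta)}{\sin\theta}.$$

These terms are nonnegative for $0\le j<l$, and

$$w_{t+l-1}=\frac{b-a}{s}+sa,\qquad w_{t+l}=\frac{a-b}{s}.$$

If $a>b$, the next term is $w_{t+l+1}=-(a-b)/s-sb$.

Describe a sign change by $X=\min(a,b)$ and $Y=|a-b|$. In both cases, the next sign change has coordinates $(Y/s,\ sX)$. The negative half-line is symmetric. Thus two successive passages, with constants $s'$ and then $s$, act by

$$(X,Y)\longmapsto\Big(\frac{s'}{s}X,\ \frac{s}{s'}Y\Big).$$

*Step 4: Growth.* Use $k=3q$ on the half-line containing $z_0$. The first sign change has coordinates $(X,Y)\ne(0,0)$ that do not depend on the slope used on the other half-line. Use $k=5q$ there if $X\ne0$, and $k=q$ otherwise. Choose the sign of $z_0$ so that $\xi_-<\xi_+$.

Every two passages take at most $5q$ steps. Since $(-\log\cos x)'\ge x$, they multiply a nonzero coordinate by at least

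$$\exp\Big(\frac{\pi^2}{2q^2}\Big(\frac19-\frac1{25}\Big)\Big)\ge\exp\frac1{3q^2}.$$

Finally, $\eta\ge e^{-\delta}$, so $\log\rho\ge1/(15q^3)-\delta>0$. This proves (16). ∎

### C.4. A Scalar Oscillation

Assume (7), and let $1-\gamma$ be the largest root modulus of $\chi_1$. Then $0<\gamma\le\delta<1/4$. For a function $\tilde P:\mathbb R\to\mathbb R$, consider

$$z_{t+1}=(\alpha-\beta)z_t-(1-\delta)z_{t-1}+\beta\tilde P(z_t).\tag{18}$$

**Lemma 5:** There are an integer $N\ge4$, an $N$-periodic sequence $z_t^*$, a radius $r=c\gamma\le1$, and a nondecreasing $\frac34$-Lipschitz function $P$ with the following properties.

(a) The sequence $z^*$ solves (18) for $P$. The $N$ intervals $[z_t^*-r,z_t^*+r]$ are disjoint subsets of $[-2,2]$, and $P$ is constant on each. The function $P(z)-\frac34z$ is bounded.

(b) Suppose that $\tilde P$ is continuous, that $\tilde P(z)-\frac34z$ is bounded, and that $|\tilde P-P|\le c\gamma^5$ on $[-2,2]$. Then some solution of (18) has $z_1=\tilde P(z_0)$ and satisfies $|z_t-z^*_{t+j}|\le r$ for a fixed $j$ and all large $t$.

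*Proof of (a):* We follow the idea of [6], [7], keeping track of the margins. The numbers $X_N=1-\cos(2\pi/N)$ satisfy $X_3=3/2$ and $X_N/X_{N+1}\le3/2$ for $N\ge3$. Since $\beta<2\alpha$, some $N\ge4$ has

$$a:=\alpha X_N/\beta\in(1/2,3/4].$$

Put $\omega=2\pi/N$, so that $\omega^2\ge2X_N>\beta/2$. Let $h=a-ib$, where $b=\delta\sin\omega/\beta\le\omega/16$. For any phase $\varphi$, the sequences

$$z_t^*=\operatorname{Re}e^{i(\omega t+\varphi)},\qquad p_t=\operatorname{Re}\big((1-h)e^{i(\omega t+\varphi)}\big)$$

satisfy (18) with $p_t$ in place of $\tilde P(z_t^*)$.

The numbers $1-h$ and $h-\frac14$ have modulus at least $1/4$. Their arguments differ by at most

$$\frac b{1-a}+\frac b{a-1/4}\le6b\le\frac{3\omega}8.$$

Choose $\varphi$ to rotate both arguments into $[\omega/16,7\omega/16]$. For $\theta$ in this interval and $s\not\equiv t\pmod N$, the difference

$$\cos(\omega t+\theta)-\cos(\omega s+\theta)=-2\sin\frac{\omega(t-s)}2\,\sin\Big(\theta+\frac{\omega(t+s)}2\Big)$$

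has modulus at least $c\omega^2$, and its sign does not depend on $\theta$. Thus $p_t-p_s$ and $\frac34(z_t^*-z_s^*)-(p_t-p_s)$ have the same sign and modulus at least $c\beta$.

For a sufficiently small constant in $r=c\gamma$, we can therefore set $P=p_t$ on $[z_t^*-r,z_t^*+r]$, interpolate linearly between these intervals, and use slope $3/4$ outside.

*Proof of (b):* We show that the basin of the oscillation meets the curve of permitted initializations. The map $T(z_0,z_1)=(z_1,z_2)$ is a homeomorphism of the plane that multiplies areas by $1-\delta$. Let $\mathcal B$ be the set of initial pairs for which $|z_t-z_t^*|\le r$ for all large $t$. Then $T^N\mathcal B=\mathcal B$.

Put $G=4\gamma^{-2}$, and choose the constant in (b) so that $|\tilde P-P|\le r/(2G^2)$ on $[-2,2]$. While $|z_t-z^*_t|\le r$, this difference obeys (12), with forcing at most $r/(2G^2)$. By (13), the square $\mathcal D$ of half-width $r/(2G)$ about $(z_0^*,z_1^*)$ lies in $\mathcal B$, and $T^N$ maps its center into $\mathcal D$.

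Hence the connected component $\mathcal B_0$ of $\mathcal B$ containing $\mathcal D$ satisfies $T^N\mathcal B_0=\mathcal B_0$. It contains the sets $T^{-kN}\mathcal D$, whose areas tend to infinity, so it is unbounded.

Suppose that no $T^j\mathcal B_0$ meets the graph of $\tilde P$. By connectedness, all orbits starting in $\mathcal B_0$ then share one $N$-periodic sequence of signs of $z_{t+1}-\tilde P(z_t)$. Normalize a sequence of such orbits whose initial pairs tend to infinity. A subsequence converges termwise to a nonzero solution $\bar z$ of the linear recursion with polynomial $\chi_{1/4}$. For each $j$, the sequence

$$k\longmapsto\bar z_{j+kN+1}-\tfrac34\bar z_{j+kN}\tag{19}$$

is nonnegative throughout or nonpositive throughout.

Let $\eta=\sqrt{1-\delta}$. Since $(1-\eta)^2<\beta/4<2\eta X_N$, the roots of $\chi_{1/4}$ are $\eta e^{\pm i\theta}$ with $0<\theta<\omega$. After division by $\eta^{kN}$, (19) is a sinusoid of frequency $N\theta\in(0,2\pi)$. Such a sinusoid takes both signs unless it vanishes identically. Thus $\bar z_{t+1}=\frac34\bar z_t$ for all $t$, which is impossible because $\chi_{1/4}$ has no real root.

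Therefore some $T^j\mathcal B_0$ contains a pair $(z_0,\tilde P(z_0))$. ∎

### C.5. Proof of Part (ii)

The map $\Gamma$ is a $(1-\kappa)$-contraction, so $\alpha=\beta=1$ gives the left inequality.

Suppose that $1-\rho(\alpha,\beta)>32\kappa$. Then $\kappa<1/32$, and Lemma 4 gives both (7) and $\gamma>32\kappa$. Take $P$ from Lemma 5, and apply Proposition 2 with $S=\frac43P$ and $R=2$. Let $K=I-\frac12\mathbf a\mathbf a^T$, which is admissible, and choose $y$ with $K^Ty=u-Uv$.

Since $U=\frac34\mathbf a\mathbf a^T$, the numbers $z_t=\frac34\langle\mathbf a,x_t-v\rangle$ satisfy (18) and $z_1=\tilde P(z_0)$ exactly, where

$$\tilde P(z)=\tfrac34\big\langle\mathbf a,\Psi(u+z\mathbf a)-v\big\rangle.$$

By (3), $\tilde P(z)-\frac34z$ is bounded. By (5) and $\Pi\mathbf a=0$, we have $|\tilde P-P|\le Cn^{-1/4}$ on $[-2,2]$. For $n\ge C\kappa^{-20}$, Lemma 5 (b) therefore provides a starting point from which TwIST does not converge. This contradicts $\rho(\alpha,\beta)<1$. ∎

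## APPENDIX D: PROOF OF THEOREM 2

Apply Lemma 5 (b) with $\tilde P=P$. The resulting orbit satisfies $z_t-z^*_{t+j}\to0$, because this difference eventually obeys (12) without forcing. Fix $t_0$ such that $|z_t-z^*_{t+j}|\le r/2$ for all $t\ge t_0$.

For large $n$,

$$g:=\langle\mathbf a,U\mathbf a\rangle=1-\sum_ik_i^2\ge\tfrac34.$$

Apply Proposition 2 with $S=P/g$ and $R=1+\sup_t|z_t|/g$, and choose $y$ with $K^Ty=u-Uv$. The sequence $\bar e_t=z_t\mathbf a/g$ solves (2), including its initialization, with $\Gamma$ replaced by the nonexpansive map

$$\bar\Gamma(e)=S(\langle\mathbf a,Ue\rangle)\,\mathbf a.$$

The operator $U$ has norm at most one and is a convolution with a fixed finite kernel of sum zero. For $x$ in the range of $\Pi$, the image $Ux$ is supported within a fixed distance of the boundaries of the large regions. Its values there depend only on values of $x$ within twice that distance of the boundaries. Those pixels form a fraction $O(n^{-3/4})$ of each region. Hence $\|\Pi U\|=\|U\Pi\|=O(n^{-3/8})$, and (5) gives

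$$\varepsilon_n:=\sup_{\|e\|\le R}\|\Gamma(v+e)-v-\bar\Gamma(e)\|\longrightarrow0.$$

Let $\Delta_t=x_t-v-\bar e_t$. If $\varepsilon_n+\|\Delta_0\|$ is small, induction gives

$$\|\Delta_t\|\le C'(\varepsilon_n+\|\Delta_0\|)\qquad\text{for }t\le t_0+1,$$

with $C'$ independent of $n$. For $t\ge t_0$, the map $\bar\Gamma$ is constant on the ball of radius $r/2$ about $\bar e_t$. While $\|\Delta_t\|\le r/2$, the deviation therefore obeys (12), with forcing at most $\varepsilon_n$. By (13), it remains at most $r/2$ forever, provided $n$ is large and $\|\Delta_0\|$ is small.

Consequently, $\langle\mathbf a,U(x_t-v)\rangle$ eventually visits the $N$ disjoint intervals of Lemma 5 cyclically, and $x_t$ does not converge. Replacing $y$ by $y'$ adds at most $\|y-y'\|$ to $\varepsilon_n$, so the conclusion holds on an open set of pairs $(y,x_0)$. Scaling $(y,x_0,\lambda)$ by a common factor gives any prescribed $\lambda>0$. ∎
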